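\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{fact}{Tree theorem}
\newcommand{\mypar}[1]{{\bf #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\PBL}{PBL}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
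\title{Near-Optimal Sparse Representations for\\ Piecewise-Smooth Signals on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many atoms of a fixed dictionary does it take to describe a graph signal that is smooth on unknown pieces? For $C$ pieces of bandwidth $K$ separated by $s$ edges, Chen, Singh and Kova\v{c}evi\'c gave the bound $1+2KsL$, where $L$ is the depth of a partition tree. Their approximation error is set by that tree and cannot be prescribed. For every connected weighted graph on $N$ nodes and every $\epsilon>0$, we construct a dictionary of $\widetilde O(N)$ atoms that reaches relative error $\epsilon$ with $(1+\eta)CK+\widetilde O(s)$ atoms, for any fixed $\eta>0$. Bandwidth and cut size thus add instead of multiplying. Frequencies within a factor $1+\gamma$ of the band edge count toward the bandwidth, and $\widetilde O$ hides only logarithms of $N$, $1/\epsilon$ and $1/\gamma$. A second dictionary, of polynomial size, has no dependence on $\gamma$ and uses at most $CK+4Ks$ atoms whenever the bands are uniquely defined. Lower bounds show that, at high accuracy, the leading constant one and the linear dependence on $s$ cannot be improved, and that the earlier dictionary has no such guarantee even on a path.
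\end{abstract}

\section{Introduction}
Data on a network often vary slowly inside a few regions and jump between them. A good dictionary should describe such data with few atoms, although it is built without knowing the regions. Relating the structure of a graph signal to its sparsity in a dictionary was listed as a major open issue in the survey~\cite{Shuman13}.

\mypar{Modeling piecewise-smooth data}
Chen, Singh and Kova\v{c}evi\'c~\cite{CSK} formalized such data as the class $\PBL(C,K)$. The graph is divided into $C$ connected pieces, and on each piece the signal combines the first $K$ Laplacian eigenvectors of that piece. Write $s$ for the number of edges between pieces, and measure sparsity in a dictionary $\D$ by
\[
m_\epsilon(\x,\D)=\min\big\{\|\mathbf a\|_0:\ \|\x-\D\mathbf a\|_2^2\le\epsilon\|\x\|_2^2\big\}.
\]
Their dictionary $\D_{\rm PS}$ holds $K$ eigenvectors for each set in a recursive bisection of depth $L\ge\log_2N$. Their main result~\cite[Theorem~4]{CSK} states that
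\begin{equation}\label{eq:old}
m_{\epsilon_{\rm par}}(\x,\D_{\rm PS})\le 1+2KsL\qquad\text{for }\x\in\PBL(C,K).
\end{equation}
The error $\epsilon_{\rm par}$ comes from a ratio of Laplacian eigenvalues and need not be small. In addition, the bound multiplies $K$ by $s$, although the signal is specified by $CK$ coefficients and $s$ edges.

\mypar{Representations with prescribed accuracy}
We remove both limitations. An eigenvector of a piece, viewed inside a different region, violates the eigenvalue equation only at the boundary. It is therefore close to a combination of the low eigenvectors of that region and a few resolvent responses to boundary nodes. The difficulty is to choose a small family of regions in advance, so that every piece is covered by regions with little boundary and hardly any additional low frequencies. We show that every graph has such a family.

\mypar{Contributions}
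We obtain:
\begin{itemize}
\item a dictionary of near-linear size with prescribed error and sparsity $(1+\eta)CK+\widetilde O(s)$, where near-ties at the band edge count toward the bandwidth (Theorem~\ref{thm:main});
\item a dictionary of polynomial size with prescribed error and sparsity $CK+4Ks$, where only exact ties count (Theorem~\ref{thm:free});
\item lower bounds for both terms (Theorem~\ref{thm:lower}), and a signal that needs $\Omega(N/\log N)$ atoms of $\D_{\rm PS}$ but only polylogarithmically many atoms of our first dictionary (Theorem~\ref{thm:path}).
\end{itemize}

\mypar{Outline of the paper}
Sections~\ref{sec:back} and~\ref{sec:model} give the background and the model. Section~\ref{sec:mra} constructs the regions, and Section~\ref{sec:dict} the dictionaries. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists open questions. The main proofs are in the appendices.

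\section{Background}\label{sec:back}
\subsection{Graph Signal Processing}
The graph is connected and undirected. It has a node set $\V$ of size $N\ge2$ and $E$ edges, with arbitrary weights $A_e>0$. For $S\subseteq\V$, let $\partial S$ be the set of edges with exactly one end in $S$. Its size $|\partial S|$ ignores the weights. Let $\LL_S$ be the weighted Laplacian of the subgraph induced by $S$, with eigenvalues $0=\lambda_1(S)\le\lambda_2(S)\le\cdots$, and let
\[
n_t(S)=\#\{i:\lambda_i(S)<t\}.
\]
We put $\LL=\LL_\V$ and $\lambda_{\max}=\lambda_N(\V)$. The restriction of $\x$ to $S$ is $\x_S$, and vectors on $S$ are extended by zero when needed. We write $\one_u$ for the indicator of a node, $\bb_e=\one_u-\one_v$ for an edge $e=uv$, and $\dagger$ for the pseudoinverse. Unmarked norms are Euclidean. For every $S$,
\begin{equation}\label{eq:split}
\LL=(\LL_S\oplus\LL_{\V\setminus S})+\sum_{e\in\partial S}A_e\bb_e\bb_e^T .
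\end{equation}
In particular, $\lambda_i(S)\le\lambda_{\max}$.

\subsection{Related Works}
\subsubsection{Graph Vertex-Domain Designs}
Spanning tree wavelets~\cite{SKS} bound the sparsity of piecewise-constant signals by the cut size, up to logarithms. Dictionaries of subgraph eigenvectors appear in~\cite{IS,CSK}. Coefficient decay and approximation rates for H\"older, Besov and microlocal classes are studied in~\cite{GNC,IS,Erb,EGMQ}, and~\cite{EEM} adapts both the partition and the local polynomial degree to the signal. These notions of smoothness refer to a chosen tree or embedding.

\subsubsection{Graph Spectral-Domain Designs}
Spectral graph wavelets~\cite{HVG} and the frames surveyed in~\cite{Shuman20} apply functions of $\LL$ to single nodes. Powers of $\LL^\dagger$ applied to nodes or edges underlie graph trend filtering~\cite{WSST}.

\subsubsection{Numerical Linear Algebra}
Combining local modes with interface responses is the idea of component mode synthesis~\cite{CB}, where the structure is known beforehand. Lemma~\ref{lem:res} below is a form of the classical alternating direction implicit estimate; see~\cite{BT}, and~\cite{BCKS} for rational Krylov methods for low-rank updates. Theorem~\ref{thm:free} uses expansions of the Cauchy kernel in the spirit of multipole eigensolvers~\cite{GE}.

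\subsubsection{Hierarchical Decompositions}
We use the cut-preserving trees introduced by R\"acke~\cite{Racke}. We prune them by a rule similar to cost-complexity pruning~\cite{CART}, with node masses equal to the squared local coherences used in graph sampling~\cite{Puy}.

To our knowledge,~\eqref{eq:old} is the best previous guarantee for $\PBL(C,K)$ on general graphs. The new ingredients here are the covering family of Lemma~\ref{lem:cover} and its use to approximate the low eigenvectors of all pieces with one dictionary.

\section{Graph Signal Models}\label{sec:model}
A \emph{piece} is a nonempty node set that induces a connected subgraph. A partition of $\V$ into pieces $S_1,\dots,S_C$ has \emph{cut size} $s=\frac12\sum_c|\partial S_c|$. This is the quantity $\|\Delta\x_{\rm PC}\|_0$ of~\cite{CSK}. Connectivity gives $C\le s+1$. We allow each piece its own cutoff frequency.

\begin{defn}\label{df:model}
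Given such a partition and cutoffs $\omega_1,\dots,\omega_C\ge0$, the \emph{piecewise-bandlimited space} $\X$ is spanned by the eigenvectors of the matrices $\LL_{S_c}$ with eigenvalue at most $\omega_c$. Its \emph{total bandwidth at resolution} $\gamma\ge0$ is
\[
B_\gamma=\sum_{c=1}^C\#\{i:\lambda_i(S_c)\le(1+\gamma)\omega_c\}.
\]
\end{defn}

Thus $B_0=\dim\X$. A signal in $\PBL(C,K)$ belongs to the space with $\omega_c=\lambda_{\min(K,|S_c|)}(S_c)$, and we always use these cutoffs for it. Then $B_\gamma\le CK$ provided that
\begin{equation}\label{eq:gap}
\lambda_{K+1}(S_c)>(1+\gamma)\lambda_K(S_c)\quad\text{whenever }|S_c|>K .
\end{equation}
For $\gamma=0$, this says only that the span of the first $K$ eigenvectors is uniquely defined. If there are ties, every $\x\in\X$ lies in $\PBL(C,K)$ for a suitable choice of eigenbases. A dictionary that serves all choices must then approximate all of $\X$.

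\section{Graph Multiresolution}\label{sec:mra}
\subsection{Cut-Preserving Hierarchy}
A \emph{hierarchy} is a rooted tree whose vertices, called \emph{cells}, are distinct nonempty subsets of $\V$. The root is $\V$, the leaves are the singletons, and the children of a cell partition it. Let $h$ be the number of levels. The tree edge from a cell $Q$ to its parent has capacity $|\partial Q|$. The hierarchy has \emph{quality} $\alpha\ge1$ if, for each $S\subseteq\V$, there is a set of cells whose leaves are exactly the nodes of $S$ and whose cut in the tree has capacity at most $\alpha|\partial S|$.

The following known result, applied with unit edge capacities, is our only external tool.

\begin{fact}[\cite{HHR}; see also~\cite{Racke,ADK}]
Every connected graph has a hierarchy with $h=O(\log N)$ and $\alpha=O(\log^2N\log\log N)$, and one can be computed in polynomial time.
\end{fact}

We keep $h$ and $\alpha$ explicit, so that better hierarchies, such as that of~\cite{RS}, can be substituted. Fix $\epsilon,\gamma,\eta\in(0,1]$ and set
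\begin{equation}\label{eq:par}
\begin{gathered}
J=\lceil\log_2(6/\gamma)\rceil,\qquad p=\lceil\log_3(N/\sqrt\epsilon)\rceil,\qquad r=Jp,\\
\beta=1-2^{-J},\qquad \theta=\frac{\eta}{2h},\qquad w=\frac{40rh}{\eta}.
\end{gathered}
\end{equation}
Then $\beta\ge7/8$ and $\beta^{-3}\le(1-\gamma/2)^{-1}\le1+\gamma$.

\subsection{Frequency-Dependent Pruning}
A cell can contain many low frequencies that have nothing to do with a given piece. We remove them by pruning. For $t>0$, let $\PP_{<t}$ be the orthogonal projector onto the eigenvectors of $\LL$ with eigenvalue below $t$. Define the \emph{spectral mass}
\[
\mu_t(S)=\sum_{u\in S}(\PP_{<t})_{uu}.
\]
Each node has mass between $1/N$ and $1$, because the range of $\PP_{<t}$ contains the constants.

A \emph{subtree} $R$ is a nonempty connected set of cells. Its \emph{top} is its highest cell. Its \emph{holes} are the cells outside $R$ whose parent is in $R$; they are pairwise disjoint. Its \emph{region} $\V(R)$ is the set of nodes whose leaves lie in $R$. Equivalently, $\V(R)$ is the top minus the holes, and it may be empty. Put
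\[
\kappa(R)=\sum_{H\text{ hole of }R}|\partial H|,\qquad
\phi_t(R)=\mu_t(\V(R))+w\,\kappa(R).
\]
If $R$ has top $Q$, then
\begin{equation}\label{eq:bdry}
|\partial\V(R)|\le|\partial Q|+\kappa(R).
\end{equation}
Let $f_Q(t)$ be the minimum of $\phi_t(R)$ over subtrees with top $Q$. Every subtree has a leaf of the hierarchy or a hole, and the full subtree has no holes. Hence $1/N\le f_Q(t)\le N$. Minimizers are found bottom-up from
\[
f_{\{u\}}(t)=\mu_t(\{u\}),\qquad
f_Q(t)=\sum_{Q'\text{ child of }Q}\min\{f_{Q'}(t),\,w|\partial Q'|\}.
\]
Algorithm~\ref{alg} keeps a few of them for each cell.

\begin{algorithm}[h]
\caption{Region Family Construction}\label{alg}
{\bf Input:} the graph, a hierarchy, and the parameters~\eqref{eq:par}.\\
{\bf Output:} a family $\F$ of pairs (region, frequency).
\begin{enumerate}
\item Let $\mathcal T$ consist of $2\lambda_{\max}$ and the positive eigenvalues of $\LL$.
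\item For each cell $Q$, group the $t\in\mathcal T$ by the value of $\lfloor\log_{1+\theta}f_Q(t)\rfloor$.
\item For the largest $t$ in each group, store a subtree $R$ with top $Q$ and $\phi_t(R)=f_Q(t)$.
\item Return the pairs $(\V(R),t)$ obtained in Step 3 for which $\V(R)\ne\emptyset$.
\end{enumerate}
\end{algorithm}

\subsection{Properties of the Regions}
\subsubsection{Efficiency}
Each cell has $O(\theta^{-1}\log N)$ groups, and $\sum_Q|Q|\le hN$. Therefore
\begin{equation}\label{eq:size}
\sum_{(U,t)\in\F}|U|=O(\eta^{-1}h^2N\log N).
\end{equation}

\subsubsection{Covering}
Any set can be covered with almost no loss of spectral mass, apart from a charge for its boundary.

\begin{lem}\label{lem:cover}
Let $\emptyset\ne S\subseteq\V$ and $0<t\le2\lambda_{\max}$, and put $\Phi=\mu_t(S)+w\alpha|\partial S|$. There are a partition of $S$ into nonempty sets $W_i$ and pairs $(U_i,t_i)\in\F$, with $W_i\subseteq U_i$ and $t_i\ge t$, such that
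\[
\sum_i\mu_{t_i}(U_i)\le(1+\theta h)\Phi,\qquad
\sum_i\big(|\partial U_i|+|\partial W_i|\big)\le\frac{10h}{w}\,\Phi .
\]
\end{lem}
See Appendix~\ref{app:cover} for the proof.

\subsubsection{Frequency counting}
The mass is defined from the whole graph, yet it counts the low frequencies of every induced subgraph.

\begin{lem}\label{lem:mass}
For every nonempty $S\subseteq\V$ and every $t>0$,
\[
n_{\beta t}(S)-2r|\partial S|\ \le\ \mu_t(S)\ \le\ n_{t/\beta}(S)+2r|\partial S| .
\]
\end{lem}
See Appendix~\ref{app:mass} for the proof.

\section{Graph Dictionaries}\label{sec:dict}
\subsection{Near-Linear Graph Dictionary}
For each $(U,t)\in\F$, put $\tau=\beta t$ and take the following atoms, extended by zero outside $U$:
\begin{itemize}
\item \emph{mode atoms}, the vectors of an orthonormal eigenbasis of $\LL_U$ with eigenvalue below $\tau$;
\item \emph{boundary atoms}, the vectors
\[
\Big(\big(\LL_U-(1-2^{-j})\tau\Id\big)^\dagger\Big)^k\one_u,\qquad u\in U,\quad 0\le j<J,\quad 1\le k\le p .
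\]
\end{itemize}
Call the resulting dictionary $\D_{\rm loc}$. It depends on the graph and on $\epsilon,\gamma,\eta$, but not on $C$, $K$, $s$ or the pieces.

\begin{thm}\label{thm:main}
The dictionary $\D_{\rm loc}$ has $O(\eta^{-1}rh^2N\log N)$ atoms. For every piecewise-bandlimited space $\X$ with cut size $s$ and every $\x\in\X$,
\[
m_\epsilon(\x,\D_{\rm loc})\le(1+\eta)B_\gamma+168\,\eta^{-1}\alpha hr\,s .
\]
One set of atoms of this size serves all $\x\in\X$.
\end{thm}

See Appendix~\ref{app:main} for the proof. With the tree theorem, the number of atoms is
\[
O\big(\eta^{-1}N\log^3N\,\log(2/\gamma)\log(N/\epsilon)\big),
\]
and every $\x\in\PBL(C,K)$ whose pieces satisfy~\eqref{eq:gap} has
\[
m_\epsilon(\x,\D_{\rm loc})\le(1+\eta)CK+O\big(\eta^{-1}s\,\log^3N\log\log N\,\log(2/\gamma)\log(N/\epsilon)\big).
\]
Both $\epsilon$ and $\gamma$ can thus be any inverse powers of $N$ at polylogarithmic cost. The constants do not depend on the degrees or the weights.

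The construction takes polynomially many arithmetic operations and symmetric eigendecompositions. The same is true of selecting the atoms once the pieces and cutoffs are given. The atoms may be dense on their regions, so we do not claim the bound of~\cite{CSK} on the number of nonzero dictionary entries.

The theorem also applies to signals that are not bandlimited, with no condition on eigenvalue gaps.

\begin{cor}
Let $\x\in\R^N$, and take any partition into $C$ pieces, each with more than $K\ge1$ nodes, with cut size $s$. Some $\mathbf a$ with $\|\mathbf a\|_0\le(1+\eta)CK+168\eta^{-1}\alpha hrs$ satisfies
\[
\|\x-\D_{\rm loc}\mathbf a\|\le
\bigg((1+\gamma)\sum_c\frac{\x_{S_c}^T\LL_{S_c}\x_{S_c}}{\lambda_{K+1}(S_c)}\bigg)^{1/2}+\sqrt\epsilon\,\|\x\| .
\]
\end{cor}

To see this, choose $\omega_c<\lambda_{K+1}(S_c)/(1+\gamma)$ so that no eigenvalue of $\LL_{S_c}$ lies strictly between these two numbers. Then $B_\gamma\le CK$, and expanding $\x_{S_c}$ in eigenvectors bounds $\dist(\x,\X)$ by the first term. Now apply Theorem~\ref{thm:main} to the orthogonal projection of $\x$ onto $\X$.

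\subsection{Gap-Free Graph Dictionary}
A larger dictionary removes $\gamma$ and all logarithmic factors from the sparsity bound.

\begin{thm}\label{thm:free}
For every graph, every $\epsilon\in(0,1]$ and every integer $q\ge1$, there is an explicit dictionary $\D_q$ with
\[
O\big(qNE\,(N/\epsilon)^{1/(2q)}\log(N/\epsilon)\big)
\]
atoms such that, for all $C,K$ and all $\x\in\PBL(C,K)$ with cut size $s$,
\[
m_\epsilon(\x,\D_q)\le B_0+4qKs .
\]
\end{thm}

The construction and proof are in Appendix~\ref{app:free}. For $q=1$, uniquely defined bands and $s\ge1$, the bound is at most $CK+4Ks\le6Ks$. This is smaller than the bound in~\eqref{eq:old} for every $N\ge8$, and it holds at any prescribed error.

\section{Lower Bounds}\label{sec:lower}
\subsection{Arbitrary Dictionaries}
Standard volume arguments show that both terms of Theorem~\ref{thm:main} are needed.

\begin{thm}\label{thm:lower}
Let $\D$ be any dictionary with $M$ atoms.
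\begin{enumerate}
\item[(a)] If $\epsilon<1/4$, every piecewise-bandlimited space on every graph contains an $\x$ with
\[
m_\epsilon(\x,\D)\ge B_0\,\frac{\log(1/(4\epsilon))}{\log(9M^2/\epsilon)} .
\]
\item[(b)] For all integers $s\ge1$ and $\ell\ge2$, there is an unweighted graph, not depending on $\D$, with $N=s(\ell+1)$ nodes and degrees at most three, on which the following holds. If $\epsilon\le1/(16N)$, some $\x\in\PBL(2,1)$ with cut size $s$ has
\[
m_\epsilon(\x,\D)\ge\frac{s\log\ell}{\log(5M\sqrt N)} .
\]
\end{enumerate}
\end{thm}

See Appendix~\ref{app:lower} for the proof. For $M\le N^2$ and $\epsilon=N^{-a}$, the factor in (a) is at least $a/(a+4)-o(1)$. Hence $1+\eta$ cannot be replaced in Theorem~\ref{thm:main} by a constant below one. On the graph in (b), with $\ell\ge s$, $K\le N$ and $\epsilon\le1/(16N)$, every dictionary of size polynomial in $N$ needs $\Omega(K+s)$ atoms for some signal in $\PBL(2,K)$ with cut size $s$. In this worst-case sense, Theorem~\ref{thm:main} is optimal up to logarithmic factors.

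\subsection{The Bisection Dictionary}
The improvement cannot be obtained by a sharper analysis of $\D_{\rm PS}$. On a path with $2^\ell$ nodes, exact connected bisection produces the dyadic intervals.

\begin{thm}\label{thm:path}
On the unweighted path with $N=2^\ell\ge8$ nodes, let $\D_{\rm PS}$ be built from the dyadic intervals with bandwidth two, and let $\epsilon=2^{-9\ell^2}$. There is an $\x\in\PBL(2,2)$ with $s=1$ such that
\[
m_\epsilon(\x,\D_{\rm PS})=\Omega(N/\log N),\qquad m_\epsilon(\x,\D_{\rm loc})\le(\log N)^{O(1)},
\]
where $\D_{\rm loc}$ is built with $\gamma=\eta=1$.
\end{thm}
See Appendix~\ref{app:path} for the proof.

\section{Conclusions and Future Works}\label{sec:concl}
On every connected weighted graph, one dictionary of near-linear size approximates piecewise-bandlimited signals to prescribed accuracy. It spends about one atom per frequency and polylogarithmically many per cut edge. The logarithmic factors are large, and we have not tried to optimize them. It remains open whether the additive bound holds at near-linear size with $\gamma=0$, and whether the atoms can be selected efficiently from $\x$ alone.

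\appendices

\section{A Resolvent Estimate}
For a real symmetric matrix $\MM$, a number $\tau>0$ and a subspace $\Y$, put $z_j=(1-2^{-j})\tau$. Let $\Z(\MM,\tau,\Y)$ be the span of the eigenvectors of $\MM$ with eigenvalue below $\tau$, together with the vectors
\[
\big((\MM-z_j\Id)^\dagger\big)^k\y,\qquad \y\in\Y,\quad 0\le j<J,\quad 1\le k\le p .
\]
The latter vectors add at most $r\dim\Y$ dimensions.

\begin{lem}\label{lem:res}
If $0\le\lambda\le\beta\tau$ and $(\MM-\lambda\Id)\vv\in\Y$, then $\dist(\vv,\Z(\MM,\tau,\Y))\le3^{-p}\|\vv\|$.
\end{lem}

\begin{proof}
Put $z_j'=(1+2^{-j})\tau$ and
\[
\rho=\prod_{j=0}^{J-1}\Big(\frac{\lambda-z_j}{\lambda-z_j'}\Big)^p,\qquad
\sigma(\xi)=\prod_{j=0}^{J-1}\Big(\frac{\xi-z_j'}{\xi-z_j}\Big)^p .
\]
Since $\tau$ is the midpoint of $z_j$ and $z_j'$, we have $|\sigma(\xi)|\le1$ for $\xi\ge\tau$. Let $d=1-\lambda/\tau\in[2^{-J},1]$. The $j$th ratio in $\rho$ has modulus $|2^{-j}-d|/(2^{-j}+d)\le1$. For some $j<J$ we have $2^{-j-1}\le d\le2^{-j}$, and then this modulus is at most $1/3$. Thus $|\rho|\le3^{-p}$.

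The rational function $F(\xi)=(1-\rho\,\sigma(\xi))/(\xi-\lambda)$ vanishes at infinity. If $\lambda$ is none of the $z_j$, then $\rho\,\sigma(\lambda)=1$ and the singularity at $\lambda$ is removable. If $\lambda=z_j$, then $F(\xi)=1/(\xi-z_j)$. In both cases, partial fractions give
\[
F(\xi)=\sum_{j=0}^{J-1}\sum_{k=1}^pc_{jk}(\xi-z_j)^{-k}.
\]
Let $\y=(\MM-\lambda\Id)\vv$ and $\g=\sum_{j,k}c_{jk}((\MM-z_j\Id)^\dagger)^k\y$. Let $\PP$ be the spectral projector of $\MM$ for $[\tau,\infty)$. On the range of $\PP$ each $\MM-z_j\Id$ is invertible, and there
\[
\PP(\vv-\g)=\rho\,\sigma(\MM)\PP\vv .
\]
This vector has norm at most $3^{-p}\|\vv\|$. Both $\g$ and $(\Id-\PP)(\vv-\g)$ lie in $\Z(\MM,\tau,\Y)$, which proves the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
\begin{proof}
Rounding $t$ up to the nearest element of $\mathcal T$ does not change $\mu_t$, so assume $t\in\mathcal T$. For each cell $Q$, let $t_Q$ be the largest member of the group of $t$, and let $R_Q$ be the subtree stored for it. Then
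\begin{equation}\label{eq:round}
t_Q\ge t,\qquad \mu_{t_Q}(\V(R_Q))+w\kappa(R_Q)=f_Q(t_Q)\le(1+\theta)f_Q(t).
\end{equation}
Take the set of cells that the definition of quality provides for $S$, and split it into connected components $R$. Their regions partition $S$. The tree edges leaving the set are those above the tops and above the holes, and $\partial\V=\emptyset$. Hence
\begin{equation}\label{eq:comp}
\sum_R\big(|\partial\,\mathrm{top}(R)|+\kappa(R)\big)\le\alpha|\partial S|,\qquad
\sum_R\phi_t(R)\le\Phi .
\end{equation}

\emph{The cover.} Fix a component $R$ with top $Q_0$. Let $\mathcal Q_1=\{Q_0\}$. Let $\mathcal Q_{k+1}$ consist of those holes of the subtrees $R_Q$, $Q\in\mathcal Q_k$, that belong to $R$. By induction, the cells in each $\mathcal Q_k$ are pairwise disjoint and lie at least $k-1$ levels below $Q_0$. So at most $h$ generations are nonempty. Let $\mathcal Q$ be their union.

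The subtrees $R_Q$, $Q\in\mathcal Q$, share no cell. They cover $R$, because a downward path in $R$ can leave $R_Q$ only through a hole of $R_Q$ that belongs to $R$. Therefore the sets
\[
W_Q=\V(R_Q\cap R)\ \subseteq\ U_Q=\V(R_Q),\qquad Q\in\mathcal Q,
\]
are such that the $W_Q$ are disjoint with union $\V(R)$.

\emph{Total cost.} For $Q\in\mathcal Q_k$, the part of $R$ at or below $Q$ is a subtree with top $Q$, so its cost $\phi_t$ is at least $f_Q(t)$. As $Q$ ranges over $\mathcal Q_k$, these parts use disjoint sets of leaves and holes of $R$. Hence $\sum_{Q\in\mathcal Q_k}f_Q(t)\le\phi_t(R)$. Summing over $k$ and using~\eqref{eq:round} with $\theta\le1$ gives
\begin{equation}\label{eq:gen}
\sum_{Q\in\mathcal Q}f_Q(t)\le h\,\phi_t(R),\qquad
\Gamma:=\sum_{Q\in\mathcal Q}\kappa(R_Q)\le\frac{2h}{w}\phi_t(R).
\end{equation}

\emph{Mass.} Let $\kappa_Q$ be the sum of $|\partial H|$ over the holes $H$ of $R$ whose parent is in $R_Q$. Then $\sum_{Q\in\mathcal Q}\kappa_Q=\kappa(R)$. The intersection $R_Q\cap R$ is a subtree with top $Q$. Each of its holes is a hole of $R_Q$ or is counted in $\kappa_Q$, so
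\begin{equation}\label{eq:inter}
\kappa(R_Q\cap R)\le\kappa(R_Q)+\kappa_Q .
\end{equation}
By minimality, $f_Q(t)\le\mu_t(W_Q)+w\kappa(R_Q)+w\kappa_Q$. Write the right side of~\eqref{eq:round} as $f_Q(t)+\theta f_Q(t)$ and apply this bound to the first summand. The terms $w\kappa(R_Q)$ cancel, leaving
\[
\mu_{t_Q}(U_Q)\le\mu_t(W_Q)+w\kappa_Q+\theta f_Q(t).
\]
By~\eqref{eq:gen}, it follows that
\begin{equation}\label{eq:m1}
\sum_{Q\in\mathcal Q}\mu_{t_Q}(U_Q)\le(1+\theta h)\phi_t(R).
\end{equation}

\emph{Boundary.} Every $Q\in\mathcal Q$ other than $Q_0$ is a hole of some $R_{Q'}$ with $Q'\in\mathcal Q$. Thus $\sum_{Q\in\mathcal Q}|\partial Q|\le|\partial Q_0|+\Gamma$. By~\eqref{eq:bdry}, \eqref{eq:inter} and~\eqref{eq:gen},
\begin{equation}\label{eq:m2}
\sum_{Q\in\mathcal Q}\big(|\partial U_Q|+|\partial W_Q|\big)\le2|\partial Q_0|+\kappa(R)+4\Gamma
\le2|\partial Q_0|+\kappa(R)+\frac{8h}{w}\phi_t(R).
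\end{equation}

Finally, sum~\eqref{eq:m1} and~\eqref{eq:m2} over the components, using~\eqref{eq:comp} and $2\alpha|\partial S|\le2\Phi/w$. Discard the indices with $W_Q=\emptyset$. The remaining pairs $(U_Q,t_Q)$ belong to $\F$.
\end{proof}

\section{Proof of Lemma~\ref{lem:mass}}\label{app:mass}
\begin{proof}
If $S=\V$, then $\mu_t(S)=n_t(S)$ and the claim is immediate. Otherwise $|\partial S|\ge1$, so $N9^{-p}\le1\le r|\partial S|$. We use the following form of Bessel's inequality. If the $\vv_k$ are orthonormal, or are restrictions of orthonormal vectors to a common node set, then their squared projections onto any subspace sum to at most its dimension.

\emph{Lower bound.} Let $\vv_k$, $1\le k\le n_{\beta t}(S)$, be orthonormal eigenvectors of $\LL_S$ with eigenvalues below $\beta t$, extended by zero. By~\eqref{eq:split}, Lemma~\ref{lem:res} applies to each of them with $\MM=\LL$, $\tau=t$ and $\Y=\spn\{\bb_e:e\in\partial S\}$. The space $\Z(\LL,t,\Y)$ is the orthogonal sum of the range of $\PP_{<t}$ and a space of dimension at most $r|\partial S|$. Therefore
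\[
n_{\beta t}(S)=\sum_k\|\vv_k\|^2\le\sum_k\|\PP_{<t}\vv_k\|^2+r|\partial S|+N9^{-p}.
\]
Completing the $\vv_k$ to an orthonormal basis of $\R^S$ shows that the sum on the right is at most $\mu_t(S)$.

\emph{Upper bound.} Now let $\vv_k$ be the restrictions to $S$ of the vectors of an orthonormal eigenbasis of $\LL$ with eigenvalues below $t$. Then $\mu_t(S)=\sum_k\|\vv_k\|^2$. Restricting~\eqref{eq:split} to the rows in $S$ shows that Lemma~\ref{lem:res} applies with $\MM=\LL_S$, $\tau=t/\beta$ and $\Y=\spn\{(\bb_e)_S:e\in\partial S\}$. Hence
\[
\mu_t(S)\le\dim\Z(\LL_S,t/\beta,\Y)+N9^{-p}\le n_{t/\beta}(S)+2r|\partial S| . \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Each pair $(U,t)$ contributes at most $(r+1)|U|$ atoms, so the size bound follows from~\eqref{eq:size}.

\emph{Selection.} Fix a piece $S$ with cutoff $\omega$. Replacing $\omega$ by $\min(\omega,\lambda_{\max})$ changes neither $\X$ nor $B_\gamma$, so assume $\omega\le\lambda_{\max}$. Since $\beta^{-2}<2$ and $\beta^{-3}\le1+\gamma$, any $t>\omega/\beta^2$ close enough to $\omega/\beta^2$ satisfies
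\begin{equation}\label{eq:t}
t\le2\lambda_{\max},\qquad n_{t/\beta}(S)\le\#\{i:\lambda_i(S)\le(1+\gamma)\omega\}.
\end{equation}
Apply Lemma~\ref{lem:cover} to $S$ and $t$. Let $Y_i$ be the set of nodes in $U_i$ that are ends of edges in $\partial W_i$, so that $|Y_i|\le2|\partial W_i|$. For each pair $(U_i,t_i)$, select all of its mode atoms and its boundary atoms at the nodes of $Y_i$.

\emph{Sparsity.} By the lower bound in Lemma~\ref{lem:mass}, then Lemma~\ref{lem:cover} and~\eqref{eq:par}, the number of selected atoms is at most
\begin{align*}
\sum_i\big(n_{\beta t_i}(U_i)+2r|\partial W_i|\big)
&\le\sum_i\mu_{t_i}(U_i)+2r\sum_i\big(|\partial U_i|+|\partial W_i|\big)\\
&\le\Big(1+\theta h+\frac{20rh}{w}\Big)\Phi=(1+\eta)\Phi .
\end{align*}
The upper bound in Lemma~\ref{lem:mass} gives
\[
\Phi\le n_{t/\beta}(S)+(2r+w\alpha)|\partial S|\le n_{t/\beta}(S)+42\,\eta^{-1}\alpha hr|\partial S| .
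\]
Sum over the pieces. By~\eqref{eq:t}, $\sum_c|\partial S_c|=2s$ and $1+\eta\le2$, the total is at most $(1+\eta)B_\gamma+168\eta^{-1}\alpha hrs$.

\emph{Accuracy.} Let $\vv$ be a unit eigenvector of $\LL_S$ with eigenvalue $\lambda\le\omega$. Let $\vv_i\in\R^{U_i}$ agree with $\vv$ on $W_i$ and vanish elsewhere. We claim that $(\LL_{U_i}-\lambda\Id)\vv_i$ is supported on $Y_i$. Consider $u\in U_i\setminus Y_i$. If $u\in W_i$, all its neighbors lie in $W_i\subseteq S\cap U_i$, so $(\LL_{U_i}\vv_i)_u=(\LL_S\vv)_u=\lambda(\vv_i)_u$. If $u\notin W_i$, then $\vv_i$ vanishes at $u$ and at its neighbors. This proves the claim.

We also have $\lambda\le\beta^2t\le\beta(\beta t_i)$. Apply Lemma~\ref{lem:res} with $\MM=\LL_{U_i}$, $\tau=\beta t_i$ and $\Y=\spn\{\one_u:u\in Y_i\}$. It places $\vv_i$ within distance $3^{-p}\|\vv_i\|$ of the span of the selected atoms. There are at most $N$ sets $W_i$, so $\vv=\sum_i\vv_i$ is within $3^{-p}\sqrt N$ of that span.

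Any $\x\in\X$ combines at most $N$ such orthonormal eigenvectors, with coefficients of $\ell_1$ norm at most $\sqrt N\|\x\|$. Its distance from the span of all selected atoms is therefore at most $3^{-p}N\|\x\|\le\sqrt\epsilon\,\|\x\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
\begin{proof}
\emph{Construction.} Let $\Sigma$ be the set of distinct eigenvalues of $\LL$, and let $\Pi_\xi$ be the eigenprojector for $\xi\in\Sigma$. Put $\delta=\frac14(\epsilon/N)^{1/(2q)}$. Cutting the ordered set $\Sigma$ at all gaps larger than a threshold $\varrho\ge0$ divides it into blocks, which we call \emph{clusters}. Over all $\varrho$, any two clusters are nested or disjoint, so there are fewer than $2N$ of them. Every singleton is a cluster.

For a cluster $I$, put $\xi_I=\min I$ and $g_I=\dist(I,\Sigma\setminus I)$, with $g_\Sigma=\infty$. For $1\le k\le q$, take the following filters on $\Sigma$:
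\begin{enumerate}
\item[(i)] $(\xi-\xi_I)^{k-1}$ on $I$, and zero off $I$;
\item[(ii)] $(\xi-\xi_I)^{-k}$ off $I$, and zero on $I$;
\item[(iii)] if $g_I<\infty$, the filters $(\xi-z)^{-k}$ for all $z=\xi_I\pm g_I(1+\delta)^j\notin\Sigma$ with $j\in\mathbb Z$ and $\delta/2\le(1+\delta)^j\le2N/\delta$.
\end{enumerate}
The dictionary $\D_q$ consists of $f(\LL)\bb_e$ for all these filters $f$ and all edges $e$, together with $\Pi_\xi\one_u$ for all $\xi\in\Sigma$ and $u\in\V$. It has $O(qNE\delta^{-1}\log(N/\delta)+N^2)$ atoms. Since $E\ge N-1$, this is the stated size.

Fix a piece $S$ and an eigenvalue $\lambda$ of $\LL_S$ of multiplicity $\nu$. We show that one set of at most $\nu+2q|\partial S|$ atoms approximates every $\vv$ in its eigenspace to within $(4\delta)^q\|\vv\|$. By~\eqref{eq:split},
\[
\y=(\LL-\lambda\Id)\vv\in\spn\{\bb_e:e\in\partial S\}.
\]

\emph{Case $\lambda\in\Sigma$.} Here $\vv=\Pi_\lambda\vv+(\LL-\lambda\Id)^\dagger\y$. The second term uses $|\partial S|$ atoms of type (ii), with $I=\{\lambda\}$ and $k=1$. Choose a set $Z\subseteq S$ of $\nu$ nodes on which no nonzero $\lambda$-eigenvector of $\LL_S$ vanishes identically. We claim that
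\[
\Pi_\lambda\vv\in\spn\big(\{\Pi_\lambda\bb_e:e\in\partial S\}\cup\{\Pi_\lambda\one_u:u\in Z\}\big).
\]
Let $\g$ in the range of $\Pi_\lambda$ be orthogonal to these atoms. Then $\bb_e^T\g=0$ for $e\in\partial S$, so~\eqref{eq:split} gives $\LL_S\g_S=\lambda\g_S$. Also $\g$ vanishes on $Z$, so $\g_S=0$. Hence $\g^T\Pi_\lambda\vv=\g^T\vv=0$, which proves the claim. The representation is exact and uses at most $\nu+2|\partial S|$ atoms.

\emph{Case $\lambda\notin\Sigma$.} Let $d=\dist(\lambda,\Sigma)$. Let $I$ be the cluster at threshold $\delta d/N$ that contains an eigenvalue nearest to $\lambda$. Then
\[
\operatorname{diam}I\le\delta d,\qquad g_I>\delta d/N,\qquad d\le|\lambda-\xi_I|\le2d .
\]
We find a function $\psi$ on $\Sigma$ with $|\psi|\le4\delta$ such that $F(\xi)=(1-\psi(\xi)^q)/(\xi-\lambda)$ is a combination of at most $2q$ filters.

Suppose first that $g_I\ge d/\delta$. Set $\psi(\xi)=(\xi-\xi_I)/(\lambda-\xi_I)$ on $I$ and $\psi(\xi)=(\lambda-\xi_I)/(\xi-\xi_I)$ off $I$. Then $|\psi|\le2\delta$, and
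\[
F=-\frac1{\lambda-\xi_I}\sum_{k=0}^{q-1}\psi^k\ \text{ on }I,\qquad
F=\frac1{\xi-\xi_I}\sum_{k=0}^{q-1}\psi^k\ \text{ off }I .
\]
This combines the filters (i) and (ii).

Suppose instead that $g_I<d/\delta$. Then $\delta<|\lambda-\xi_I|/g_I<2N/\delta$. Round this ratio down to a power $(1+\delta)^j$, and take $z=\xi_I\pm g_I(1+\delta)^j$ on the same side of $\xi_I$ as $\lambda$. We get $|z-\lambda|\le2\delta d$ and $\dist(z,\Sigma)\ge d/2$, so $z$ is one of the shifts in (iii). Set $\psi(\xi)=(\lambda-z)/(\xi-z)$. Then $|\psi|\le4\delta$, and $F=(\xi-z)^{-1}\sum_{k=0}^{q-1}\psi^k$ combines $q$ filters.

In either situation, $F(\LL)\y=\vv-\psi(\LL)^q\vv$ lies in the span of at most $2q|\partial S|$ atoms and has the required accuracy.

\emph{Counting.} Let $\x_0$ be the zero-frequency part of $\x$, which is constant on each piece. Then $\x_0$ is a constant vector plus $\LL^\dagger\LL\x_0$, and $\LL\x_0$ combines the vectors $\bb_e$ of the $s$ cut edges. So $\x_0$ uses at most $1+s$ atoms.

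Each piece has at most $K-1$ distinct positive eigenvalues in its band. Over all pieces, their multiplicities sum to $B_0-C$. The total number of atoms is therefore at most
\[
1+s+(B_0-C)+4q(K-1)s\le B_0+4qKs .
\]
The signal $\x$ has at most $N$ orthogonal eigencomponents, so the error is at most $(4\delta)^q\sqrt N\|\x\|=\sqrt\epsilon\,\|\x\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
In each part, let $m$ be the largest value of $m_\epsilon(\x,\D)$ over the signals considered. The approximants lie in at most $M^m$ subspaces of dimension at most $m$. We take them to be orthogonal projections, so their norms are at most $\|\x\|$.

(a) The unit ball of each subspace has a $\sqrt\epsilon$-net with at most $(3/\sqrt\epsilon)^m$ points. The balls of radius $2\sqrt\epsilon$ about all these points cover the unit ball of $\X$. Comparing volumes in $\X$ gives $(3M/\sqrt\epsilon)^m(2\sqrt\epsilon)^{B_0}\ge1$, which is the claim.

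(b) Take two paths with $s$ nodes each. For every $i$, join their $i$th nodes by a new path with $\ell$ edges. Cutting one edge on each joining path gives $\ell^s$ partitions into two pieces, all with cut size $s$. Consider the indicator of the piece that contains the first path. These $\ell^s$ signals have norm at most $\sqrt N$ and mutual distances at least $1$.

Each approximant is within $1/4$ of its signal, so the approximants have mutual distances at least $1/2$. By volume, one subspace contains at most $(1+4\sqrt N)^m$ of them. Hence $\ell^s\le(5M\sqrt N)^m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}
\begin{proof}
A path with $n$ nodes has eigenvectors $\cos(\pi k(i-\frac12)/n)$ and eigenvalues $4\sin^2(\pi k/(2n))$, for $0\le k<n$. Let $n=3N/4$ and $\xi=\pi/n$. Put $x_i=\cos(\xi(i-\frac12))$ for $i\le n$ and $x_i=0$ otherwise. Then $\x\in\PBL(2,2)$ with $s=1$. On a path with at least three nodes, $\lambda_3/\lambda_2\ge3$. Thus $B_1=4$, and Theorem~\ref{thm:main} gives the upper bound.

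Let $\y$ combine $m$ atoms of $\D_{\rm PS}$, where $(2m+1)(2\ell+3)\le n$. The ends of their supports divide $\{1,\dots,n\}$ into at most $2m+1$ intervals. One interval contains $2\ell+3$ consecutive nodes; let $i$ be the middle one. On these nodes, $\y$ is a sum of sinusoids with frequencies $\xi_0=0$ and $\xi_j=\pi2^{-j}$, $1\le j\le\ell$.

Define $(T_j\g)_k=g_{k+1}+g_{k-1}-2\cos(\xi_j)g_k$ and $T=T_0T_1\cdots T_\ell$. Then
\[
(T\y)_i=0,\qquad (T\x)_i=x_i\prod_{j=0}^{\ell}(2\cos\xi-2\cos\xi_j).
\]
Since $n$ is even, $|x_i|\ge\sin(\pi/(2n))\ge1/N$. All the frequencies lie in $[0,\pi/2]$, and $\xi=4\pi/(3N)$, so
\[
|2\cos\xi-2\cos\xi_j|=4\Big|\sin\frac{\xi+\xi_j}2\,\sin\frac{\xi-\xi_j}2\Big|\ge\frac4{\pi^2}|\xi^2-\xi_j^2|\ge N^{-2}.
\]
The coefficients of $T$ have absolute sum at most $4^{\ell+1}$. Hence $\|\x-\y\|\ge N^{-1}(2N)^{-2(\ell+1)}$. As $\|\x\|^2\le N$ and $\ell\ge3$,
\[
\frac{\|\x-\y\|^2}{\|\x\|^2}\ge2^{-3\ell-4(\ell+1)^2}>2^{-9\ell^2}=\epsilon .
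\]
Reaching error $\epsilon$ therefore requires $(2m+1)(2\ell+3)>3N/4$, that is, $m=\Omega(N/\log N)$.
\end{proof}

\end{document}
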